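\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,stmaryrd,fullpage}

\newcommand{\upto}{\upharpoonright}
\newcommand{\MLR}{\mathrm{MLR}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Av}{\mathsf{P}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\es}{\langle\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\title{Generalized Length Functions and the Redundancy of Converting Bernoulli Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A computable Bernoulli measure $\mu$ determines an additive length function $\ell_\mu=-\log\mu$. We ask how efficiently a $\mu$-Martin-L\"of random sequence can compute a sequence that is random for a second such measure $\nu$, when oracle use is measured by $\ell_\mu$ and output by $\ell_\nu$. The excess of the first over the second is the \emph{redundancy}. Suppose that the letter probabilities of $\mu$ generate a cyclic group whose generator has algebraic degree $D$, and that some letter probability of $\nu$ is not a rational power of this generator. We prove that a computable nondecreasing redundancy $g$ is attained by every $\mu$-random sequence if $\sum_n2^{-2Dg(n)}$ converges, and by none if it diverges. When all letter probabilities of $\nu$ are such powers, constant redundancy suffices. When the letter probabilities of $\mu$ generate a dense group, redundancy $\varepsilon\log n$ is attainable for every $\varepsilon>0$, and no computable nondecreasing bound of smaller order works for all such $\mu$. For the $\alpha$-length functions of Fraize and Porter, the optimal coefficient of $\log n$ for extracting unbiased randomness is therefore positive at every rational $\alpha>1$ and zero at every computable irrational $\alpha>1$.
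\end{abstract}

\maketitle

\section{Introduction}

A theorem of Levin \cite{ZL70} and Kautz \cite{Kau91} shows that randomness can be converted from one measure to another: if $\mu$ and $\nu$ are computable Bernoulli measures, then every $\mu$-Martin-L\"of random sequence $X$ computes a $\nu$-Martin-L\"of random sequence $Y$. The monotone form of the Levin-Schnorr theorem limits how economical this computation can be. Writing $\ell_\mu(\tau)=-\log\mu(\tau)$, if $X\upto t$ suffices to compute $Y\upto n$, then
\[
\ell_\mu(X\upto t)\geq\ell_\nu(Y\upto n)-O(1).
\]

Up to scaling, the functions $\ell_\mu$ are the additive generalized length functions of Fraize and Porter \cite{FP16}. Their principal example is $\alpha$-length, in which one bit costs $1$ and the other costs $\alpha$. They proved that the Levin-Schnorr theorem survives when descriptions are measured by $\alpha$-length and outputs by $\beta$-length, once a multiplicative conversion factor is inserted. For descriptions of finite strings, then, one such length function is as good as another. We ask whether this remains so when all initial segments of $Y$ must be described by a single infinite sequence. That is, for which functions $g$ can we have
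\[
\ell_\mu(X\upto t)\leq\ell_\nu(Y\upto n)+g(n)+O(1)\,?
\]
We call $g$ the redundancy of the conversion, and we always take it to be computable and nondecreasing.

The answer depends on the arithmetic of the oracle's length function. Say that $\mu$ is \emph{lattice} if its letter probabilities generate a cyclic group. The generator $\gamma>1$ is then an algebraic integer, of degree $D$ say. Our main theorem states that if some letter probability of $\nu$ is not a rational power of $\gamma$, then redundancy $g$ is attainable exactly when
\[
\sum_{n}2^{-2Dg(n)}<\infty.
\]
If the series converges, a single total functional works for all $\mu$-random oracles. If it diverges, no functional works for any $\mu$-random oracle. The probabilities of $\nu$ need not be algebraic or satisfy any Diophantine condition. For the remaining $\nu$, constant redundancy suffices. For non-lattice $\mu$ and any $\nu$, we attain every $g$ with $\liminf_n g(n)/\log n>0$, and we show that no other $g$ works for all non-lattice $\mu$.

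For example, when unbiased randomness is extracted from the measure associated with $\alpha$-length, the optimal coefficients of $\log n$ for $\alpha=2,3,4,5,6$ are
\[
\tfrac14,\quad\tfrac16,\quad\tfrac18,\quad\tfrac16,\quad\tfrac1{12},
\]
while the coefficient is $0$ for every computable irrational $\alpha>1$. The break in the pattern at $\alpha=5$ occurs because $x^5+x-1$ is reducible.

The first-order rate of the Levin-Kautz procedure, a ratio of entropies, was calculated by Cenzer and Porter \cite{CP21}. For unbiased oracles, Barmpalias and Lewis-Pye \cite{BL18} and Barmpalias, Lewis-Pye, and Teutsch \cite{BLT16} showed that $\sum_n2^{-g(n)}<\infty$ is the exact condition for coding \emph{arbitrary} binary sequences into random ones, and the coding theorem of \cite{BL19} yields logarithmic redundancy for Bernoulli outputs. The lower bound in \cite{BLT16} uses betting strategies with restricted values, as ours does. A related tradeoff for binary source codes was studied by Shayevitz, Meron, Feder, and Zamir \cite{SMFZ14}, whose lower bound holds for almost every source. Finally, constant redundancy is an effective counterpart of a Lipschitz surjection between self-similar sets of equal dimension. Such surjections were studied by Balka and Keleti \cite{BK24} and characterized for commensurable ratios by G\'asp\'ar \cite{Gas26}. We include the constant case for completeness; our contribution is the rate of growth of the redundancy in the other cases.

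Section \ref{sec-background} collects the background we need. In Section \ref{sec-lattice} we state the main theorem and construct the conversions for lattice measures. Section \ref{sec-lower} contains the matching lower bound. In Section \ref{sec-nonlattice} we treat non-lattice measures and pose a question that remains open.

\section{Background}\label{sec-background}

\subsection{Notation}
We fix finite alphabets $A$ and $B$, each with at least two letters. Oracles belong to $A^\omega$ and outputs to $B^\omega$. The empty string is $\es$, the prefix relation is $\preceq$, and $\llb\tau\rrb$ is the cylinder of all sequences extending $\tau$. We abbreviate $\mu(\llb\tau\rrb)$ to $\mu(\tau)$. Logarithms have base $2$ unless another base is shown. Throughout, $g:\omega\to\omega$ is computable and nondecreasing.

\subsection{Bernoulli measures and length functions}
Throughout, $\mu$ and $\nu$ are Bernoulli measures on $A^\omega$ and $B^\omega$ whose letter probabilities are positive computable reals. We put
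\[
r=|B|,\qquad q_b=\nu(b),\qquad q_*=\min_bq_b,\qquad q^*=\max_bq_b,\qquad p_*=\min_a\mu(a).
\]
The uniform measure on $2^\omega$ is $\lambda$. For $\alpha\geq1$, the $\alpha$-length of a binary string is $\ell_\alpha(\sigma)=\#_1(\sigma)+\alpha\cdot\#_0(\sigma)$. If $p_\alpha\in[\frac12,1)$ solves $p^\alpha=1-p$, then $\mu_{p_\alpha}(\sigma)=p_\alpha^{\ell_\alpha(\sigma)}$ defines a Bernoulli measure, and $\ell_{\mu_{p_\alpha}}=(-\log p_\alpha)\ell_\alpha$. Passing from $\ell_\alpha$ to $\ell_{\mu_{p_\alpha}}$ absorbs the conversion factor of \cite{FP16}.

\subsection{Functionals and Martin-L\"of randomness}
A \emph{Turing functional} $\Phi$ is a c.e.\ set of pairs $(\tau,\sigma)\in A^{<\omega}\times B^{<\omega}$ in which comparable first coordinates have comparable second coordinates. For a string or sequence $Z$, the output $\Phi^Z$ is the union of all $\sigma$ such that $(\tau,\sigma)\in\Phi$ for some $\tau\preceq Z$. We write $\MLR_m$ for the set of Martin-L\"of random sequences for a computable measure $m$, and call them $m$-random. An \emph{$m$-supermartingale} is a function $M\geq0$ on strings with $m(\sigma)M(\sigma)\geq\sum_bm(\sigma b)M(\sigma b)$. We use two standard facts; see \cite{DH10} and \cite{Rut16}.
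\begin{enumerate}
\item[(F1)] A left-c.e.\ $m$-supermartingale is bounded along every $m$-random sequence.
\item[(F2)] If $m'$ is the image of a computable measure $m$ under an $m$-almost everywhere total functional $\Phi$, then $\Phi$ maps $\MLR_m$ onto $\MLR_{m'}$.
\end{enumerate}

\section{Lattice length functions and redundancy}\label{sec-lattice}

\begin{dfn}
A sequence $X$ \emph{computes $Y$ with redundancy $g$} via $\Phi$ if there is a constant $c$, which may depend on $X$, such that for every $n$ there is some $t$ with
\[
Y\upto n\preceq\Phi^{X\upto t}\qquad\text{and}\qquad\ell_\mu(X\upto t)\leq\ell_\nu(Y\upto n)+g(n)+c.
\]
A \emph{conversion with redundancy $g$} is a total functional $\Phi$ that maps $\MLR_\mu$ onto $\MLR_\nu$ and via which every $X\in\MLR_\mu$ computes $\Phi^X$ with redundancy $g$.
\end{dfn}

\begin{dfn}
The measure $\mu$ is \emph{lattice} with \emph{base} $\gamma>1$ if $\mu(a)=\gamma^{-k_a}$ for positive integers $k_a$ with greatest common divisor $1$. The \emph{degree} of $\mu$ is $D=[\mathbb{Q}(\gamma):\mathbb{Q}]$. We say that $\nu$ is \emph{commensurable} with $\mu$ if every $q_b$ is a rational power of $\gamma$.
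\end{dfn}

Put $k=\max_ak_a$. The equation $\sum_a\gamma^{-k_a}=1$ shows that $\gamma$ is an algebraic integer and that $D\leq k$. Moreover,
\begin{equation}\label{eq-perron}
|\gamma'|<\gamma\quad\text{for every conjugate }\gamma'\neq\gamma.
\end{equation}
Indeed, if $|\gamma'|\geq\gamma$, then $\sum_a(\gamma')^{-k_a}=1$ forces $(\gamma')^{k_a}=\gamma^{k_a}$ for all $a$, so that $\gamma'=\gamma$.

\begin{thm}\label{thm-main}
Let $\mu$ be lattice of degree $D$, and suppose that $\nu$ is not commensurable with $\mu$. For computable nondecreasing $g$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\sum_n2^{-2Dg(n)}<\infty$.
\item There is a conversion with redundancy $g$.
\item Some $X\in\MLR_\mu$ computes some $Y\in\MLR_\nu$ with redundancy $g$.
\end{enumerate}
\end{thm}

Clearly (ii) implies (iii). We prove that (i) implies (ii) in this section, and that (iii) implies (i) in the next. First we record what the theorem says about $\alpha$-length.

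\begin{cor}\label{cor-alpha}
Let $\alpha=a/b>1$ be a rational in lowest terms, and let $D_\alpha$ be the degree of the root $\gamma>1$ of $x^a-x^{a-b}-1$. A $\mu_{p_\alpha}$-random sequence computes a $\lambda$-random sequence with redundancy $g$ if and only if $\sum_n2^{-2D_\alpha g(n)}<\infty$. For integer $\alpha$, we have $D_\alpha=\alpha-2$ if $\alpha\equiv5\pmod6$, and $D_\alpha=\alpha$ otherwise.
\end{cor}

\begin{proof}
We have $p_\alpha=\gamma^{-b}$ and $1-p_\alpha=\gamma^{-a}$. Since $\gamma$ is an algebraic unit, $\frac12$ is not a rational power of $\gamma$, and Theorem \ref{thm-main} applies. Selmer \cite{Sel56} proved that $x^n-x-1$ is irreducible, and that for $n>2$ the polynomial $x^n+x+1$ is irreducible unless $n\equiv2\pmod3$, when it is $x^2+x+1$ times an irreducible polynomial. For integer $\alpha$, the number $-p_\alpha$ is a root of $x^\alpha-x-1$ if $\alpha$ is even and of $x^\alpha+x+1$ if $\alpha$ is odd. This gives the last statement.
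\end{proof}

\subsection{Conversions from partitions}

Fix a block length $d$. A \emph{scheme} is a computable family of nonempty clopen sets $W_\sigma\subseteq A^\omega$, indexed by the strings $\sigma\in B^{<\omega}$ of length divisible by $d$, such that the sets $W_{\sigma\tau}$ for $\tau\in B^d$ partition $W_\sigma$. Its functional outputs $\sigma$ as soon as the oracle is seen to lie in $W_\sigma$. As in the theorems of Kakutani \cite{Kak48} and Vovk \cite{Vov87}, errors in the proportions only need to be square-summable.

\begin{lem}\label{lem-scheme}
Suppose that there are $c>0$ and numbers $\varepsilon_n\in[0,\frac12]$ with $\sum_n\varepsilon_n^2<\infty$ such that, for all indices $\sigma$ and all $\tau\in B^d$,
\begin{enumerate}[(a)]
\item $W_{\sigma\tau}$ is a union of cylinders of measure at least $c\,2^{-g(|\sigma|)}\mu(W_\sigma)$, and
\item $\mu(W_{\sigma\tau})=(1+e_{\sigma,\tau})\nu(\tau)\mu(W_\sigma)$, where $|e_{\sigma,\tau}|\leq\varepsilon_{|\sigma|}$.
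\end{enumerate}
Then the functional of the scheme maps $\MLR_\mu\cap W_{\es}$ onto $\MLR_\nu$, with redundancy $g$ on each of these oracles.
\end{lem}

\begin{proof}
The image of $\mu(\,\cdot\mid W_{\es})$ is the computable measure $m$ with $m(\sigma)=\mu(W_\sigma)/\mu(W_{\es})$. Since $\sum_\tau\nu(\tau)e_{\sigma,\tau}=0$, each of the sums
\[
\sum_{|\sigma|=n}\frac{m(\sigma)^2}{\nu(\sigma)}\qquad\text{and}\qquad\sum_{|\sigma|=n}\frac{\nu(\sigma)^2}{m(\sigma)}
\]
grows by a factor of at most $1+2\varepsilon_n^2$ when $n$ increases by $d$. Both are therefore bounded by some $C$. By the Cauchy-Schwarz inequality, $m(U)^2\leq C\nu(U)$ and $\nu(U)^2\leq Cm(U)$ for clopen $U$, and hence for open $U$. Thus $\MLR_m=\MLR_\nu$, and (F2) gives the first assertion.

Let $X\in\MLR_\mu\cap W_{\es}$ have output $Y$. By (F1), the $m$-martingale $\nu/m$ is bounded along $Y$. Given $n$, choose an index $\sigma$ and $\tau\in B^d$ with $\sigma\tau\prec Y$ and $|\sigma|\leq n<|\sigma\tau|$. By (a), $X$ lies in a cylinder contained in $W_{\sigma\tau}$ whose measure is at least $c\,2^{-g(|\sigma|)}\mu(W_\sigma)\geq c'2^{-g(n)}\nu(Y\upto n)$, where $c'>0$ does not depend on $n$.
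\end{proof}

\subsection{The construction for lattice measures}

For the rest of this section $\mu$ is lattice. We need two lemmas. The first supplies cylinders of each of $k$ consecutive sizes. The second shows how accurately these sizes can be combined, and is the source of the exponent $D$.

\begin{lem}\label{lem-supply}
There are $s_0\in\omega$ and $c_1>0$ with the following property. For every integer $s$, a union $W$ of cylinders of measure at least $\gamma^{s_0-s}$ can be partitioned into cylinders of measures $\gamma^{e-s}$, $0\leq e<k$, so that each value of $e$ occurs at least $c_1\gamma^s\mu(W)$ times.
\end{lem}

\begin{proof}
To \emph{refine to level $s$} is to split cylinders into their children for as long as they have measure at least $\gamma^{k-s}$. First refine $W$ to level $s-s_0$. This gives at least $\gamma^{s-s_0-k}\mu(W)$ cylinders, of measures $\gamma^{s_0+e'-s}$ with $0\leq e'<k$. Then refine to level $s$. Every large integer is a sum of $k_a$'s, so if $s_0$ is large, each of these cylinders contains one of measure $\gamma^{e+k-s}$, for every $e<k$. That cylinder is reached and split, and one of its children has measure $\gamma^{e-s}$.
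\end{proof}

The \emph{coordinates} of an element of $\mathbb{Z}[\gamma]$ are its coefficients in the basis $1,\gamma,\dots,\gamma^{D-1}$.

\begin{lem}\label{lem-approx}
There is a constant $C_0$ such that, whenever $R\geq1$ and $y\in[-R,R]$, some $x\in\mathbb{Z}[\gamma]$ with coordinates bounded by $C_0R$ satisfies $|x-y|<C_0R^{1-D}$.
\end{lem}

\begin{proof}
The $(2^j+1)^D$ elements with coordinates in $[0,2^j]$ lie in an interval of length $O(2^j)$. Hence there is a nonzero $z_j$ with coordinates bounded by $2^j$ and $|z_j|=O(2^{j(1-D)})$. The conjugates of $z_j$ are $O(2^j)$ and its norm is a nonzero integer, so $|z_j|$ is also at least a constant times $2^{j(1-D)}$. Subtract from $y$ the nearest integer, and then the nearest integer multiples of $z_0,z_1,\dots,z_{\lfloor\log R\rfloor}$ in turn. The multipliers of the $z_j$ are bounded, because the ratios $|z_j/z_{j+1}|$ are. The total subtracted is the desired $x$.
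\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}, (i)$\Rightarrow$(ii)]
Choose $d$ with $2(q^*)^d\leq\gamma^{-s_0-1}$, and fix one block $\tau^*\in B^d$. We will choose a small $\eta>0$ and then a large integer $c_2$. Put $W_{\es}=A^\omega$. Given $W_\sigma$, let $m=\mu(W_\sigma)$ and $H=2^{g(|\sigma|)+c_2}$, and let $s=s(\sigma)$ be the integer with $H\leq\gamma^sm<\gamma H$. We maintain the invariant that $W_\sigma$ is a union of cylinders of measure at least $\gamma^{s_0-s}$. It holds initially if $c_2$ is large.

By Lemma \ref{lem-supply}, we can partition $W_\sigma$ into $N_e\geq c_1H$ cylinders of measure $\gamma^{e-s}$, for $e<k$. For $\tau\neq\tau^*$, consider the rounding error
\begin{equation}\label{eq-round}
y_\tau=\nu(\tau)\gamma^sm-\sum_{e<k}\lfloor\nu(\tau)N_e\rfloor\gamma^e\in[0,k\gamma^k].
\end{equation}
Approximate $y_\tau$ by $\sum_{e<D}x_e\gamma^e$, using Lemma \ref{lem-approx} with $R=\eta H$, and put $x_e=0$ for $e\geq D$. Let $W_{\sigma\tau}$ consist of $\lfloor\nu(\tau)N_e\rfloor+x_e$ cylinders of measure $\gamma^{e-s}$ for each $e$. Let $W_{\sigma\tau^*}$ consist of the remaining cylinders. If $r^dC_0\eta<c_1q_*^d/2$ and $c_2$ is large, all of these counts are positive, including those for $\tau^*$.

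For every $\tau\in B^d$ we have $\gamma^s|\mu(W_{\sigma\tau})-\nu(\tau)m|=O(H^{1-D})$. The relative errors are thus $O(H^{-D})$, with a constant independent of $c_2$. They are at most $\frac12$ when $c_2$ is large, and they are square-summable by (i). In particular $\mu(W_{\sigma\tau})\leq\gamma^{-s_0-1}m$, so $s(\sigma\tau)\geq s+s_0$ and the invariant is preserved. Every cylinder used has measure at least $\gamma^{-s}>m/(\gamma H)$.

Since $m\in\mathbb{Q}(\gamma)$, we can compute $s$, and counts satisfying a strict form of the error bound can be found by search. Lemma \ref{lem-scheme} now applies.
\end{proof}

In the commensurable case the same construction can be carried out with no errors at all.

\begin{prop}\label{prop-comm}
If $\mu$ is lattice and $\nu$ is commensurable with $\mu$, then every $X\in\MLR_\mu$ computes some $Y\in\MLR_\nu$ with constant redundancy.
\end{prop}

\begin{proof}
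The measure $\nu$ is lattice, with base $\gamma_1$ say, and $\gamma$ and $\gamma_1$ generate a cyclic group. Its generator $\gamma_0>1$ is an algebraic integer. Every embedding $\varphi:\mathbb{Q}(\gamma_0)\to\mathbb{C}$ satisfies $|\varphi(\gamma_0)|\leq\gamma_0$. If equality holds, then $\varphi$ fixes $\gamma$ and $\gamma_1$ by \eqref{eq-perron}, and so is the identity. In particular, only the identity fixes $\gamma$, so $\mathbb{Q}(\gamma_0)=\mathbb{Q}(\gamma)$. Choose a positive integer $f$ with $f\mathbb{Z}[\gamma_0]\subseteq\mathbb{Z}[\gamma]$, and let $W_{\es}$ be a union of $f$ disjoint cylinders of equal measure.

Run the construction above with a large constant $H$, maintaining also $\mu(W_\sigma)=\nu(\sigma)\mu(W_{\es})$. Then $\gamma^sm$ and $\nu(\tau)\gamma^sm$ are of order $H$ and have the form $f\gamma_0^j$ with $j\geq0$. Hence $y_\tau\in\mathbb{Z}[\gamma]$, and for every embedding $\varphi$ other than the identity,
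\[
\varphi(y_\tau)=\varphi(\nu(\tau)\gamma^sm)-\nu(\tau)\varphi(\gamma^sm)+O(1)=o(H)
\]
as $H\to\infty$, uniformly in $\sigma$. Together with \eqref{eq-round}, this shows that the coordinates of $y_\tau$ are $o(H)$. We may therefore take them as the corrections $x_e$, which makes every split exact. Lemma \ref{lem-scheme} applies with $g=0$. Finally, every $\mu$-random sequence has a tail in $\MLR_\mu\cap W_{\es}$, and discarding a finite prefix changes the redundancy by a constant.
\end{proof}

\section{Granular supermartingales and the lower bound}\label{sec-lower}

We begin by reducing the lower bound to a finite statement.

\begin{dfn}
Let $c\in\omega$ and $N\leq\infty$. A \emph{$c$-system of height $N$} is a family of sets $V_\sigma\subseteq A^\omega$, indexed by the $\sigma\in B^{<\omega}$ with $|\sigma|\leq N$, such that
\begin{enumerate}[(a)]
\item for $|\sigma|<N$, the sets $V_{\sigma b}$, $b\in B$, are disjoint subsets of $V_\sigma$;
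\item $V_\sigma$ is a possibly empty union of cylinders of measure at least $2^{-g(|\sigma|)-c}\nu(\sigma)$;
\item $\mu(V_\sigma)\leq2^c\nu(\sigma)$.
\end{enumerate}
We say that \emph{systems decay} if, from $c$ and $j$, one can compute an $N$ such that every $c$-system of height $N$ satisfies $\sum_{|\sigma|=N}\mu(V_\sigma)<2^{-j}$.
\end{dfn}

\begin{lem}\label{lem-trim}
For any $\mu$, $\nu$, and $g$, if systems decay, then no $X\in\MLR_\mu$ computes any $Y\in\MLR_\nu$ with redundancy $g$.
\end{lem}

\begin{proof}
Suppose that $X$ computes $Y\in\MLR_\nu$ with redundancy $g$ via $\Phi$, with a constant smaller than $c\in\omega$. Let $U_\sigma[s]$ be the union of those $\llb\tau\rrb$ for which we have seen by stage $s$ that $\sigma\preceq\Phi^\tau$ and $\mu(\tau)>2^{-g(|\sigma|)-c}\nu(\sigma)$. Put $V_\sigma[s]=\bigcap_{\sigma'\preceq\sigma}U_{\sigma'}[s]$. For each $s$ these sets satisfy (a) and (b).

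Thus $\sup_s\mu(V_\sigma[s])/\nu(\sigma)$ is a left-c.e.\ $\nu$-supermartingale, and by (F1) it stays below $2^{c'}$ along $Y$ for some integer $c'\geq c$. Let $V_\sigma$ be the union of the sets $V_\sigma[s]$ over all $s$ such that $\mu(V_{\sigma'}[s])<2^{c'}\nu(\sigma')$ for every $\sigma'\preceq\sigma$. The sets $V_\sigma$ are uniformly $\Sigma^0_1$ and form a $c'$-system of infinite height, and $X\in V_{Y\upto n}$ for every $n$. Since systems decay, a computable subsequence of the sets $\bigcup_{|\sigma|=N}V_\sigma$ is a $\mu$-Martin-L\"of test that $X$ fails.
\end{proof}

For the rest of this section, $\mu$ is lattice of degree $D$ and $\nu$ is not commensurable with $\mu$. Theorem \ref{thm-main} will follow from the next proposition.

\begin{prop}\label{prop-decay}
If $\sum_n2^{-2Dg(n)}=\infty$, then systems decay.
\end{prop}

The supermartingale $\mu(V_\sigma)/\nu(\sigma)$ takes values that are spaced at least about $2^{-Dg(|\sigma|)}$ apart. We want to show that, while it is positive, it moves by about this much per step in mean square. The obstacle is that certain values, such as highly divisible ones, can be split almost exactly for many steps. We first show that such values are very far apart. We then show that a supermartingale that moves little can seldom take a value that splits well for $L$ steps but not for $2L$ steps. Repeated doubling leads to a depth that only the value $0$ has.

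\subsection{Rigidity of harmonic functions}

For $w>0$ and $H\geq1$, let $G_H(w)\subseteq[0,1]$ be the set of all numbers $\mu(V)/w$, where $V$ is a possibly empty union of cylinders of measure at least $w/H$ and $\mu(V)\leq w$.

\begin{lem}\label{lem-gap}
Let $w>0$ and $Z\geq1$. For finitely many indices $l$, let $f_l\in G_H(w_l)$, let $c_l$ and $s_l$ be integers, and suppose that $\theta_l=\gamma^{s_l}w_l/w$ lies in $[Z^{-1},Z]$. If $x=\sum_lc_l\theta_lf_l$ is nonzero, then
\[
|x|\geq\Bigl(Z^2H\sum_l|c_l|\Bigr)^{-D}.
\]
\end{lem}

\begin{proof}
Let $t=\lfloor\log_\gamma(ZH/w)\rfloor$. The number $w\theta_lf_l$ is a sum of integer powers of $\gamma$, each at least $w/(ZH)$. So $\gamma^tw\theta_lf_l$ is a sum of nonnegative integer powers of $\gamma$. It is at most $Z^2H$, and by \eqref{eq-perron} so are the moduli of its conjugates. Hence $\gamma^twx$ is a nonzero element of $\mathbb{Z}[\gamma]$ whose conjugates are bounded by $R=Z^2H\sum_l|c_l|$. Taking norms gives $\gamma^tw|x|\geq R^{1-D}$, and $\gamma^tw\leq R$.
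\end{proof}

We measure changes in the unit
\[
u=u(H)=\bigl((r+1)q_*^{-2}H\bigr)^{-D}.
\]
Lemma \ref{lem-gap} has the following two special cases.
\begin{enumerate}
\item[(G1)] Distinct elements of $G_H(w)$ differ by at least $u$.
\item[(G2)] If $f\in G_H(w)$ and $f_b\in G_H(wq_b)$ for all $b$, then $|f-\sum_bq_bf_b|$ is either $0$ or at least $u$.
\end{enumerate}

The \emph{type} of a string over $B$ is its vector $i\in\omega^B$ of letter counts. Write $|i|=\sum_bi_b$ and $q^i=\prod_bq_b^{i_b}$, and let $e_b$ be the type of the letter $b$. On functions of types, define commuting operators $\Sh_bf(i)=f(i+e_b)$ and $\Av=\sum_bq_b\Sh_b$. We call $f$ \emph{harmonic at $i$} if $\Av f(i)=f(i)$. Let $\pi_t$ be the distribution of the type of a string of length $t$ drawn from $\nu$, extended by $0$ to $\mathbb{Z}^B$. For every type $a$,
\begin{equation}\label{eq-shift}
\sum_i|\pi_t(i-a)-\pi_{t+|a|}(i)|\leq\frac{|a|}{\sqrt{q_*(t+1)}}.
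\end{equation}
For $a=e_b$ this holds because the ratio $\pi_t(i-e_b)/\pi_{t+1}(i)=i_b/(q_b(t+1))$ has mean $1$ and variance at most $1/(q_b(t+1))$ under $\pi_{t+1}$. The general case follows by the triangle inequality.

\begin{dfn}
Fix $H$. An \emph{$L$-sheet at scale $w$} is a function $f$ on $\{i:|i|\leq L\}$ that satisfies $f(i)\in G_H(wq^i)$ and is harmonic at every $i$ with $|i|<L$.
\end{dfn}

The next lemma combines two classical ideas. Bounded harmonic functions are nearly constant, as in the Choquet-Deny theorem, and sufficiently small integral combinations must vanish, as in Pisot's work \cite{Pis38}.

\begin{lem}\label{lem-rigid}
There is a constant $C_1$, depending only on $\mu$ and $\nu$, with the following property. If $f$ and $f'$ are $L$-sheets at the same scale and $|f-f'|\leq Su$ everywhere, where $S\geq2$ and $L\geq C_1\log S$, then $f(0)=f'(0)$.
\end{lem}

\begin{proof}
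Fix $b$ such that $\log q_b/\log\gamma$ is irrational, and put $\varepsilon=16^{-D}/4$. The numbers $\gamma^sq_b^N$ with $s\in\mathbb{Z}$ and $N\geq1$ are dense in $(0,\infty)$. So we can choose
\[
\theta=\gamma^sq_b^N\in(1-\varepsilon,1)\qquad\text{and}\qquad\theta'=\gamma^{s'}q_b^{N'}\in(1,1+\varepsilon).
\]
Choose $T$ with $\max(N,N')\leq\varepsilon\sqrt{q_*(T+1)}$, and let $C_1=2(N+N'+T)$. Put $h=f-f'$ and $j=\lfloor\log S\rfloor+1$, so that $L\geq j(N+N'+T)$.

As polynomials in the shift operators, $\mathsf{A}=\theta\Sh_b^N-1$ and $\widetilde{\mathsf{A}}=\theta\Sh_b^N\Av^T-\Av^{T+N}$ are congruent modulo $\Av-1$, and both have degree at most $N+T$. Hence $\mathsf{A}^jh(i)=\widetilde{\mathsf{A}}^jh(i)$ whenever $|i|\leq jN'$. By \eqref{eq-shift}, the absolute values of the coefficients of $\widetilde{\mathsf{A}}$ sum to at most $2\varepsilon$. For these $i$, therefore,
\[
|\mathsf{A}^jh(i)|\leq(2\varepsilon)^jSu<16^{-jD}H^{-D}.
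\]
On the other hand,
\[
\mathsf{A}^jh(i)=\sum_{l=0}^j(-1)^{j-l}\binom jl\theta^l\bigl(f(i+lNe_b)-f'(i+lNe_b)\bigr).
\]
If $w$ is the scale of the sheets, then Lemma \ref{lem-gap} applies to this sum with $wq^i$ in place of $w$, with $Z=2^j$, and with coefficients of total absolute value $2^{j+1}$. A nonzero value would have modulus at least $(2\cdot8^jH)^{-D}\geq16^{-jD}H^{-D}$. So $(\theta\Sh_b^N-1)^jh(i)=0$ for $|i|\leq jN'$. In the same way, $(\theta'\Sh_b^{N'}-1)^jh(i)=0$ for $|i|\leq jN$.

The roots of $\theta z^N-1$ lie outside the unit circle, and those of $\theta'z^{N'}-1$ lie inside it. Hence there are real polynomials $U$ and $U'$, of degrees less than $jN'$ and $jN$, such that
\[
U(z)(\theta z^N-1)^j+U'(z)(\theta'z^{N'}-1)^j=1.
\]
Substituting $z=\Sh_b$ and applying both sides to $h$ at $0$ gives $h(0)=0$.
\end{proof}

Put $\kappa=2r+10$. Call a number $x$ \emph{$L$-deep at scale $w$} if there is an $L$-sheet $f$ at scale $w$ with $f(0)=x$ and $|f-x|\leq L^\kappa u$ everywhere. Fix $L_0\geq2$ such that $L\geq C_1\log(4L^\kappa)$ for all $L\geq L_0$. Lemma \ref{lem-rigid} gives two facts, the second by comparison with the zero sheet.
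\begin{enumerate}
\item[(R1)] If $L\geq L_0$, two numbers that are $L$-deep at the same scale and differ by at most $2L^\kappa u$ are equal.
\item[(R2)] If $L\geq C_1\log(1/u)$, the only $L$-deep number is $0$.
\end{enumerate}

\subsection{The variation of a granular supermartingale}

Let $M$ be a $\nu$-supermartingale with values in $[0,1]$, defined up to some length, and let $w>0$. We say that $M$ is \emph{$H$-granular} on an interval of integers if $M(\sigma)\in G_H(w\nu(\sigma))$ whenever $|\sigma|$ lies in that interval. Let $Y$ be drawn from $\nu$, and write $M_t=M(Y\upto t)$. The depth of $M_t$ always refers to the scale $w\nu(Y\upto t)$. None of the constants below depend on $M$, $w$, or $H$.

For $t\leq t'$, expanding the square and using the supermartingale inequality gives
\begin{equation}\label{eq-energy}
\E\bigl[(2-M_{t'})^2-(2-M_t)^2\bigm|Y\upto t\bigr]\geq\E\bigl[(M_{t'}-M_t)^2\bigm|Y\upto t\bigr]+\E\bigl[M_t-M_{t'}\bigm|Y\upto t\bigr],
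\end{equation}
and both terms on the right are nonnegative. In particular, $v_t=\E(2-M_t)^2$ is nondecreasing, with values in $[1,4]$.

\begin{prop}\label{prop-survive}
From a rational $\varepsilon>0$ one can compute $\rho>0$ and $H_0$ with the following property. If $n\geq H\geq H_0$, if $M$ is $H$-granular on $[n_0,n_0+n]$, and if $v_{n_0+n}-v_{n_0}\leq\rho nu^2$, then $\Prob(M_{n_0+n}>0)\leq\varepsilon$.
\end{prop}

The main step is the following doubling lemma. We build sheets out of the conditional quantiles of $M$ given the type, and we control their failures to be harmonic by a discrete analogue of Tanaka's formula for local time.

\begin{lem}\label{lem-double}
There is a constant $C_2$ such that, if $L\geq L_0$, $T=L^\kappa\leq H$, and $M$ is $H$-granular on $[s,s+2T]$, then
\[
\sum_{t<T}\Prob(M_{s+t}\text{ is $L$-deep but not $2L$-deep})\leq\frac{C_2}{L}\Bigl(T+\frac{v_{s+2T}-v_s}{u^2}\Bigr).
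\]
\end{lem}

\begin{proof}
We condition throughout on $Y\upto s=\sigma$, and put
\[
R=1+\frac{\E(2-M_{s+2T})^2-(2-M_s)^2}{Tu^2}.
\]
It suffices to bound the conditional sum by $O(RT/L)$ and then average over $\sigma$. For $t\leq2T$, let $\xi_t=(M_{s+t}-M_s)/u$, and let $I_t$ be the type of the $t$ letters of $Y$ that follow $\sigma$. By \eqref{eq-energy} and $Tu\leq1$,
\begin{equation}\label{eq-moments}
\E\xi_t^2\leq RT,\qquad\E|\xi_t|\leq R\sqrt T,\qquad-\E\xi_t\leq R.
\end{equation}

Let $Q=L^2$. For $0<j<Q$ and $|i|=t\leq2T$, define the quantile
\[
F_j(i)=\min\{x:\Prob(\xi_t\leq x\mid I_t=i)\geq j/Q\}.
\]
It is nondecreasing in $j$, and $M_s+uF_j(i)\in G_H(w\nu(\sigma)q^i)$. By (G2), for $|i|<2T$, either $F_j$ is harmonic at $i$ or $|\Av F_j(i)-F_j(i)|\geq1$. For $|i|<2T$ and $1<j<Q-1$, say that $i$ has a \emph{$j$-fault} if $F_{j-1}(i)=F_{j+1}(i)$ but $F_j$ is not harmonic at $i$. Call $i$ \emph{faulty} if it has a $j$-fault for some $j$, or if $|F_j(i)|>T$ for some $0<j<Q$.

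\smallskip
\emph{Step 1: faulty types are rare.} Fix $j$, and let $\psi(x)=\max\{(j/Q)x,(j/Q-1)x\}$. This function is convex, nonnegative, and $1$-Lipschitz. The convex function $\Psi_i(y)=\E[\psi(\xi_t-y)\mid I_t=i]$ has left and right derivatives
\[
\Prob(\xi_t<y\mid I_t=i)-j/Q\qquad\text{and}\qquad\Prob(\xi_t\leq y\mid I_t=i)-j/Q.
\]
It is therefore minimized at $F_j(i)$. If $F_{j-1}(i)=F_{j+1}(i)$, the two derivatives at this point are at most $-1/Q$ and at least $1/Q$, respectively. So at a $j$-fault we have $\Psi_i(\Av F_j(i))\geq\Psi_i(F_j(i))+1/Q$.

Put $a_t=\E\psi(\xi_t-F_j(I_t))$. Jensen's inequality given $Y\upto(s+t)$, the Lipschitz bound, and the supermartingale inequality yield
\begin{align*}
a_{t+1}&\geq\E\psi(\xi_t-\Av F_j(I_t))-\E(\xi_t-\xi_{t+1})\\
&\geq a_t+Q^{-1}\Prob(I_t\text{ has a $j$-fault})-\E(\xi_t-\xi_{t+1}).
\end{align*}
Now $a_0=0$, and the minimizing property gives $a_{2T}\leq\E\psi(\xi_{2T})\leq R\sqrt T$. Summing over $t$ and using \eqref{eq-moments}, we obtain $\sum_{t<2T}\Prob(I_t\text{ has a $j$-fault})\leq2QR\sqrt T$.

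If $|F_j(i)|>T$ for some $j$, then $\Prob(|\xi_t|>T\mid I_t=i)\geq1/Q$. By Chebyshev's inequality, $I_t$ is such a type with probability at most $QR/T$. Altogether,
\[
\sum_{t<2T}\Prob(I_t\text{ is faulty})\leq4Q^2R\sqrt T.
\]
Call a type $i$ with $|i|<T$ \emph{clean} if $i+a$ is not faulty for any type $a$ with $|a|\leq2L$. There are at most $(2L+1)^r$ such $a$. Since $\sqrt T=L^{r+5}$, inequality \eqref{eq-shift} gives
\begin{equation}\label{eq-clean}
\sum_{t<T}\Prob(I_t\text{ is not clean})\leq(2L+1)^r\bigl(4Q^2R\sqrt T+4L\sqrt{T/q_*}\bigr)=O(RT/L).
\end{equation}

\emph{Step 2: likely values at clean types are $2L$-deep.} Suppose that $i$ is clean, $|i|=t$, and $\Prob(\xi_t=x\mid I_t=i)\geq(4L+2)/Q$. Then $4L+1$ consecutive quantiles at $i$ equal $x$, say those with indices $j-2L,\dots,j+2L$. We claim that for $|a|\leq2L$ and $e=2L-|a|$,
\[
F_{j-e}(i+a)=F_{j+e}(i+a).
\]
This holds for $a=0$. Suppose that it holds for $a$, with $e\geq1$. Since $i+a$ is not faulty, each $F_{j'}$ with $|j'-j|\leq e-1$ is harmonic at $i+a$. The function $F_{j+e-1}-F_{j-e+1}$ is thus nonnegative, harmonic at $i+a$, and zero there. It must vanish at every $i+a+e_b$, which proves the claim by induction.

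We have also shown that $F_j$ is harmonic at $i+a$ whenever $|a|<2L$. So $a\mapsto M_s+uF_j(i+a)$ is a $2L$-sheet at scale $w\nu(\sigma)q^i$. As $i$ is clean, this sheet stays within $2Tu\leq(2L)^\kappa u$ of its initial value. Hence $M_s+ux$ is $2L$-deep.

\smallskip
\emph{Step 3: conclusion.} By (R1), for each type $i$ there is at most one $x\in[-T,T]$ such that $M_s+ux$ is $L$-deep at scale $w\nu(\sigma)q^i$. If $i$ is clean and this value is not $2L$-deep, then by Step 2 its conditional probability is less than $(4L+2)/Q$. Therefore
\[
\Prob(M_{s+t}\text{ is $L$-deep but not $2L$-deep})\leq\Prob(|\xi_t|>T)+\Prob(I_t\text{ is not clean})+\frac{4L+2}{Q}.
\]
By \eqref{eq-moments} and \eqref{eq-clean}, the sum over $t<T$ is $O(RT/L)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-survive}]
We will choose $L_1\geq L_0$, then $\rho\leq1$, and then $H_0$. Let $\mathcal{T}$ be the set of integers in $[n_0,n_0+n/2)$. Let $L^*$ be the least number of the form $2^eL_1$, $e\in\omega$, that is at least $C_1\log(1/u)$. As $L^*=O(L_1+\log H)$, we can take $H_0$ so large that $4(L^*)^\kappa\leq H$ for all $H\geq H_0$.

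Suppose that $|\sigma|\in\mathcal{T}$ and that $|M(\sigma\tau)-M(\sigma)|<u/2$ whenever $|\tau|\leq L_1$. By (G1), $M(\sigma\tau)$ then depends only on the type of $\tau$, and by (G2) it defines an $L_1$-sheet. So $M(\sigma)$ is $L_1$-deep. Each such $\tau$ has probability at least $q_*^{L_1}$, so Chebyshev's inequality and \eqref{eq-energy} give
\[
\sum_{t\in\mathcal{T}}\Prob(M_t\text{ is not $L_1$-deep})\leq4L_1q_*^{-L_1}\sum_{t\in\mathcal{T}}\frac{v_{t+L_1}-v_t}{u^2}\leq4L_1^2q_*^{-L_1}\rho n.
\]

For $L=L_1,2L_1,\dots,L^*/2$, cover $\mathcal{T}$ by consecutive intervals $[s,s+T)$ with $s\in\mathcal{T}$ and $T=L^\kappa$. The intervals $[s,s+2T]$ lie in $[n_0,n_0+n]$ and cover each step at most twice. By Lemma \ref{lem-double},
\[
\sum_{t\in\mathcal{T}}\Prob(M_t\text{ is $L$-deep but not $2L$-deep})\leq\frac{C_2(n+2\rho n)}{L}\leq\frac{3C_2n}{L}.
\]

If $M_{n_0+n}>0$, then for every $t\in\mathcal{T}$ we have $M_t>0$, so $M_t$ is not $L^*$-deep by (R2). Then either $M_t$ is not $L_1$-deep, or it is $L$-deep but not $2L$-deep for one of the values of $L$ above. Averaging over $t\in\mathcal{T}$ gives
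\[
\Prob(M_{n_0+n}>0)\leq8L_1^2q_*^{-L_1}\rho+\frac{12C_2}{L_1}.
\]
This is at most $\varepsilon$ for large $L_1$ and small $\rho$, and all three choices are effective.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-decay}]
We may assume that $g$ is unbounded. Indeed, replacing $g(n)$ by $\max\{g(n),\lfloor\log(n+1)/(2D)\rfloor\}$ only enlarges the class of systems, and it preserves divergence by Cauchy's condensation test.

Given $c$ and $j$, take $\rho$ and $H_0$ from Proposition \ref{prop-survive} with $\varepsilon=2^{-c-j-1}$. For each value $h$ of $g$, write $g^{-1}(h)=[t_h,t_h+n_h]$, $H(h)=2^{h+2c}$, and $u_h=u(H(h))$. By hypothesis $\sum_h(n_h+1)u_h^2=\infty$, whereas $\sum_hH(h)u_h^2<\infty$. We can therefore find a finite set $\mathcal{H}$ of values $h$, each satisfying $n_h\geq H(h)\geq H_0$, such that
\[
\rho\sum_{h\in\mathcal{H}}n_hu_h^2>3.
\]
Let $N=\max_{h\in\mathcal{H}}(t_h+n_h)$.

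For any $c$-system of height $N$, the function $M(\sigma)=\mu(V_\sigma)/(2^c\nu(\sigma))$ is a $\nu$-supermartingale with values in $[0,1]$. With $w=2^c$, it is $H(h)$-granular on $g^{-1}(h)$ for each $h\in\mathcal{H}$. Since $v_t$ increases by at most $3$ in total, some $h\in\mathcal{H}$ satisfies $v_{t_h+n_h}-v_{t_h}\leq\rho n_hu_h^2$. By Proposition \ref{prop-survive},
\[
\sum_{|\sigma|=N}\mu(V_\sigma)=2^c\,\E M_N\leq2^c\,\Prob(M_{t_h+n_h}>0)<2^{-j}.\qedhere
\]
\end{proof}

Proposition \ref{prop-decay} and Lemma \ref{lem-trim} show that (iii) implies (i), which completes the proof of Theorem \ref{thm-main}.

\section{Non-lattice length functions and redundancy}\label{sec-nonlattice}

In this last section we show that a non-lattice measure does at least as well as a lattice measure of any degree does in Theorem \ref{thm-main}.

\begin{thm}\label{thm-nonlattice}
If $\mu$ is not lattice and $\liminf_ng(n)/\log n>0$, then for every $\nu$ there is a conversion with redundancy $g$.
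\end{thm}

To prove this we keep, inside every $W_\sigma$, a stock of sets that can be cut into two parts of nearly equal measure. They are produced by repeated pairing, in the spirit of the differencing method of Karmarkar and Karp \cite{KK82}.

Let $\zeta$ be the reciprocal of an integer that is at least $3$. The letter probabilities of $\mu$ generate a dense subgroup of $(0,\infty)$, so there are strings $x_0,x_1$ with
\[
\theta=\mu(x_1)/\mu(x_0)\in(1-\zeta,1).
\]
Prefix them by $aa'$ and $a'a$ respectively, for distinct letters $a,a'$, and then by a long common string. We may thus assume that they are incomparable and that $\mu(x_0)+\mu(x_1)\leq\frac13$.

Starting with the trivial partition of $A^\omega$, repeatedly subdivide an unmatched cylinder $\llb z\rrb$ so that $\llb zx_0\rrb$ and $\llb zx_1\rrb$ appear, and match these two. Treating all unmatched cylinders in turn shrinks the unmatched measure by a fixed factor. Stop as soon as the matched measure reaches $\frac13$; it is then at most $\frac23$. We call the resulting finite partition the \emph{template}, and we let $c_3$ be the least measure of its cylinders.

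\begin{dfn}
A \emph{bundle of rank $j$} is a family $Z$ of disjoint cylinders $\llb z_S\rrb$, $S\subseteq\{1,\dots,j\}$, with $\mu(z_S)=\theta^{|S|}\mu(z_\emptyset)$. Its \emph{size} is $\theta^j\mu(z_\emptyset)$, the least measure of its cylinders.
\end{dfn}

A bundle of rank $0$ is a single cylinder. The measure of a bundle of rank $j$ is $(1+1/\theta)^j$ times its size, and $1+1/\theta\leq3$. Appending a string $x$ to every $z_S$ gives a bundle $Zx$ of the same rank. If $\llb x\rrb$ and $\llb x'\rrb$ are matched in the template, then $Zx\cup Zx'$ is a bundle of rank $j+1$. Finally, put $\eta=(1-\theta)/(1+\theta)<\zeta$. For $0\leq l\leq j$, the \emph{$l$-th cut} of $Z$ sorts its cylinders by the parity of $|S\cap\{1,\dots,l\}|$. By the binomial theorem, the two parts carry the fractions $(1\pm\eta^l)/2$ of the measure of $Z$.

\begin{proof}[Proof of Theorem \ref{thm-nonlattice}]
Choose $\zeta$ with $5/\log(1/\zeta)<\liminf_ng(n)/\log n$, and form the template. Choose $d$ with $2(q^*)^d\leq c_3$, and fix $\tau^*\in B^d$. Let $J(n)=\lfloor\log_{1/\zeta}(1+n/d)\rfloor$. Then $J(0)=0$, $J(n+d)\leq J(n)+1$, and $5J(n)\leq g(n)+O(1)$. A small rational $\delta>0$ will be chosen last, and the implied constants below do not depend on it.

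We build a scheme with $W_{\es}=A^\omega$. Writing $m=\mu(W_\sigma)$ and $J=J(|\sigma|)$, we maintain the following invariant, which clearly holds at the start.
\begin{quote}
$W_\sigma$ is partitioned into bundles of rank at most $J$ and size greater than $\delta2^{-5J}m$. For each $j\leq J$, the bundles of rank $j$ have total measure greater than $6^{-j-1}m$.
\end{quote}

\emph{Step 1: promotion.} While some bundle $Z$ has size greater than $\delta2^{-5J}m/p_*$, replace it by the bundles $Za$, $a\in A$. Then apply the template to every bundle. Matched pairs give bundles of the next rank, and everything else is broken into single cylinders. Now all sizes exceed $c_3\delta2^{-5J}m$, and for each $j\leq J+1$ the bundles of rank $j$ have total measure at least $2\cdot6^{-j-1}m$. Every bundle has measure at most
\[
w=(1+1/\theta)^{J+1}\delta2^{-5J}m/p_*,
\]
and those of rank $J+1$ have measure at least $c_3p_*w$. Since $3\cdot6<2^5$,
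\begin{equation}\label{eq-small}
(J+2)w=O(\delta\,6^{-J}m).
\end{equation}

\emph{Step 2: coarse allocation.} Let $N_0=\lceil2/(c_3p_*\eta)\rceil$. For each $\tau\neq\tau^*$, reserve $N_0(J+2)$ bundles of rank $J+1$. From the unreserved bundles of each positive rank, give $\tau$ the fraction $\nu(\tau)$ of their measure, rounded down with error at most $w$. Next give $\tau$ single cylinders until its \emph{error}
\[
(\text{measure given to }\tau)+\tfrac12(\text{measure still reserved for }\tau)-\nu(\tau)m
\]
has absolute value at most $w$. Give all remaining unreserved bundles to $\tau^*$. In every rank, each block receives its proportional share up to $O((J+2)w)$. By \eqref{eq-small}, if $\delta$ is small, all of this is possible and each block receives at least $\frac9{10}$ of its share in every rank.

\smallskip
\emph{Step 3: correction.} Fix $\tau\neq\tau^*$. In phase $l$, for $l=0,\dots,J+1$, apply the $l$-th cut to $N_0$ of its reserved bundles, one at a time. Give $\tau$ the smaller part if its current error is positive and the larger part otherwise, and give the other part to $\tau^*$. Each cut moves the error in the direction of $0$ by an amount between $c_3p_*\eta^lw/2$ and $\eta^lw/2$. By the choice of $N_0$, if the absolute error is at most $\eta^{l-1}w$ before phase $l$, it is at most $\eta^lw$ afterwards.

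Let $W_{\sigma\tau}$ be the union of everything given to $\tau$. For all $\tau\in B^d$, including $\tau^*$, and for small $\delta$,
\begin{equation}\label{eq-final}
|\mu(W_{\sigma\tau})-\nu(\tau)m|\leq r^d\eta^{J+1}w<\tfrac1{10}\zeta^J\nu(\tau)m.
\end{equation}
Break the parts of the cut bundles, and all bundles of rank greater than $J(|\sigma|+d)$, into single cylinders. The size condition of the invariant holds for $W_{\sigma\tau}$ because $\mu(W_{\sigma\tau})\leq c_3m$. The measure condition holds because $2\cdot\frac9{10}>\frac{11}{10}$.

The defining equations of our bundles can be checked from letter counts, since the counts of $z_S$ and $z_\emptyset$ differ by $|S|$ times the difference between those of $x_1$ and $x_0$. The invariant and the bound in \eqref{eq-final} are strict inequalities between computable reals. A suitable partition can therefore be found by search at each step. The invariant and \eqref{eq-final} give condition (a) of Lemma \ref{lem-scheme}. Since $\zeta^{J(n)}=O(1/(n+1))$, they also give condition (b), and the theorem follows.
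\end{proof}

The hypothesis on $g$ cannot be weakened, even for $\alpha$-length and unbiased output.

\begin{thm}\label{thm-sharp}
If $\liminf_ng(n)/\log n=0$, then there is a computable irrational $\alpha>1$ such that no $\mu_{p_\alpha}$-random sequence computes a $\lambda$-random sequence with redundancy $g$.
\end{thm}

\begin{proof}
Since $g$ is nondecreasing, $\sum_{t<n}2^{-2Dg(t)}\geq n2^{-2Dg(n)}$, so the series diverges for every $D$. Take $\nu=\lambda$ and $I=[\frac23,\frac34]$. Let $O_{c,j,N}$ be the set of $p\in I$ such that every $c$-system of height $N$ for the Bernoulli $p$-measure $\mu_p$ satisfies $\sum_{|\sigma|=N}\mu_p(V_\sigma)<2^{-j}$.

For $p\in I$, the cylinders allowed in such a system have computably bounded length, so there are only finitely many candidate families of cylinders. The statement that a given candidate is a $c$-system violating the bound is a finite conjunction of non-strict polynomial inequalities in $p$ with rational coefficients. The sets $O_{c,j,N}$ are therefore uniformly effectively open in $I$. As in Corollary \ref{cor-alpha}, Proposition \ref{prop-decay} applies to $\mu_{p_\alpha}$ for every rational $\alpha>1$. So $\bigcup_NO_{c,j,N}$ contains every $p_\alpha\in I$ with $\alpha$ rational, and is dense in $I$.

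We can thus compute a nested sequence of nondegenerate closed rational intervals in $I$, with lengths tending to $0$, as follows. For each pair $(c,j)$, we find an $N$ and place one of the intervals inside $O_{c,j,N}$. For each rational $\alpha>1$, we make one of the intervals omit $p_\alpha$. The common point of the intervals is $p_\alpha$ for a computable irrational $\alpha>1$. Systems decay for $\mu_{p_\alpha}$ by construction, and Lemma \ref{lem-trim} completes the proof.
\end{proof}

Theorem \ref{thm-main}, Proposition \ref{prop-comm}, and Theorem \ref{thm-nonlattice} together determine the optimal coefficient of $\log n$ for every pair of computable Bernoulli measures. They determine the attainable redundancies exactly when $\mu$ is lattice, but not for an individual non-lattice measure. The simplest case we leave open is the following.

\begin{que}
With which redundancies can a sequence that is random for the $(\frac13,\frac23)$-Bernoulli measure compute a $\lambda$-random sequence?
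\end{que}

\end{document}
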